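# Exact recovery in convex $M$-estimation: a converse and the forbidden probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained $M$-estimator with convex loss equals the population minimizer with probability tending to one when that minimizer is sharp. We determine how far this condition can be relaxed, for iid data in fixed dimension. Let $q_n$ be the probability that a given population minimizer also minimizes the empirical risk. Assume that the subgradients of the loss at that point have a moment of order $p\in(1,2]$. Then $q_n\to1$ if and only if the minimizer is sharp relative to some linear subspace, and otherwise $\liminf q_n\le 1/p$. The possible limits of $q_n$ form exactly the set $[0,1/p]\cup\{1\}$. With only one moment the gap disappears, but the same condition characterizes almost sure recovery. For $p>1$, the criterion and the existence of a gap extend to $U$-estimators of any fixed order. For order two and $p=2$, the possible limits form exactly the set $[0,\beta]\cup\{1\}$, where $\beta=\mathbb P(\chi_1^2\le1)=0.6826\ldots$

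## 1 Introduction

### 1.1 Preliminaries

Let $X_1,X_2,\ldots$ be iid observations with law $P$ on a measurable space $E$. Fix an open convex set $\Theta_0\subseteq\mathbb R^d$ and a closed convex set of constraints $\Theta\subseteq\Theta_0$. Let $\phi:E\times\Theta_0\to\mathbb R$ be a loss that is integrable in the observation and convex in the parameter. The population and empirical risks are
$$\Phi(\theta)=\mathbb E[\phi(X_1,\theta)],\qquad \Phi_n(\theta)=\frac1n\sum_{i=1}^n\phi(X_i,\theta).$$
Let $\theta^*$ be a minimizer of $\Phi$ on $\Theta$. We study the event of *exact recovery* and its probability:
$$R_n=\Big\{\theta^*\in\operatorname*{Argmin}_{\Theta}\Phi_n\Big\},\qquad q_n=\mathbb P(R_n).$$
Exact recovery occurs in several familiar problems.

1. *Constrained mean estimation.* For $\phi(x,\theta)=\|\theta\|^2/2-x^\top\theta$, the estimator is the projection of $\bar X_n$ onto $\Theta$. It equals $\theta^*$ whenever $\bar X_n-\theta^*$ is in the normal cone to $\Theta$ at $\theta^*$.
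2. *Geometric medians.* For $\phi(x,\theta)=\|x-\theta\|$, a heavy enough atom of $P$ captures the empirical median.
3. *Noiseless problems.* If $\theta^*$ minimizes $\phi(X_1,\cdot)$ almost surely, then $q_n=1$ for all $n$.

Call $\theta^*$ *sharp* if the directional derivative of $\Phi$ at $\theta^*$ is positive in every non-zero direction of the support cone to $\Theta$. Brunel [5, Theorems 5 and 6] proves that a sharp minimizer is recovered exactly with probability tending to one, provided that the loss is square-integrable. He extends this to $U$-estimators of any order $k$, and asks whether weaker assumptions would suffice.

The third example shows that sharpness is not necessary. We introduce a weaker condition, *relative sharpness* (Definition 1), under which $R_n$ almost surely holds for all large $n$. Our main results are lower bounds on the probability of failure when this condition does not hold. They are summarized below, where $p$ is the number of moments of the subgradients at $\theta^*$ and $k=1$ stands for $M$-estimation.

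| Order | Moments | If $\theta^*$ is not relatively sharp | Possible limits of $q_n$, over all problems |
|---|---|---|---|
| $k=1$ | $p=1$ | $R_n$ fails infinitely often a.s. | $[0,1]$ |
| $k=1$ | $1<p\le2$ | $\liminf q_n\le1/p$ | $[0,1/p]\cup\{1\}$ |
| $k=2$ | $p=2$ | $\limsup q_n\le\beta=0.6826\ldots$ | $[0,\beta]\cup\{1\}$ |
| any $k$ | $1<p\le2$ | $\liminf q_n\le1-\dfrac{(1-1/p)^2}{34\cdot27^k}$ | not determined in general |

None of these constants depends on the dimension, the loss or the constraints. No smoothness or curvature is assumed.

### 1.2 Related works

For $M$-estimators, Shapiro and Homem-de-Mello [20] proved almost sure exact recovery of sharp minimizers for integrable losses. The removal of square-integrability in that case is therefore theirs. Tian and Royset [22] recently extended finite-sample identification to sharp sets of minimizers. Duchi and Ruan [9] prove identification of active constraints by stochastic algorithms under a relative interior condition. These works, like [5], give sufficient conditions. We are not aware of a converse for general convex losses.

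In smooth models with a parameter on the boundary, limiting masses at $\theta^*$ that are Gaussian measures of cones go back to Chernoff [7]. Masses above $1/2$, of the form $\mathbb P(\chi^2_m\le m)$, are known for variance components [8].

Our reduction to a scalar problem adapts the facial reduction of Borwein and Wolkowicz [4] to random convex sets, which we treat through support functions as in [1]. For $k=1$, the scalar problem belongs to classical fluctuation theory. Kesten and Maller [14] characterize the random walks that are positive with probability tending to one, and Zolotarev [24] gives the positivity probabilities of stable laws. Lemma 2 combines the Sparre Andersen–Spitzer identity with a quantitative form of the fact that Wald's identity holds when $\mathbb E[\tau^{1/p}]<\infty$ (see [6]). The example in Theorem 3(i) is a version of Feller's unfavorable fair game [11].

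For $U$-statistics we replace fluctuation identities with a thinning argument (Lemma 3), which we believe is new. The constant $\beta$ comes from an inequality for Gaussian quadratic forms (Lemma 4). For semi-definite forms it is due to Székely and Bakirov [21], and we use the variational method of [3, 21]. For indefinite forms, He, Luo, Nie and Zhang [13] obtained the constant $0.97$. We know of no reference for the sharp constant in that case, so we give a full proof.

### 1.3 Outline

Section 2 contains the reduction lemma and an estimate for random walks. Section 3 treats almost sure recovery. Section 4 determines the possible limits of $q_n$ for $M$-estimators, and Section 5 deals with $U$-estimators. The two lemmas used in Section 5 are proved in the appendix.

### 1.4 Notation and standard definitions/assumptions

1. To avoid repetition, we allow any order $k\ge1$ from the start. The loss $\phi:E^k\times\Theta_0\to\mathbb R$ is symmetric and $P^{\otimes k}$-integrable in $x\in E^k$, and convex in $\theta$. For a symmetric function $f$ on $E^k$, set
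$$\mathbb E[f]=\mathbb E[f(X_1,\ldots,X_k)],\qquad U_n(f)=\binom nk^{-1}\sum_{I}f(X_I),$$
where $I$ ranges over the $k$-subsets of $\{1,\ldots,n\}$. Then $\Phi(\theta)=\mathbb E[\phi(\cdot,\theta)]$ and $\Phi_n(\theta)=U_n(\phi(\cdot,\theta))$. The minimizer $\theta^*$ need not be unique.

2. For a non-empty compact convex set $G$, let $h_G(t)=\max_{u\in G}u^\top t$ and $\|G\|=\max_{u\in G}\|u\|$. If $G$ depends on $x\in E^k$, then $\mathbb E[G]$ and $U_n(G)$ are the compact convex sets with support functions $\mathbb E[h_G(\cdot)]$ and $U_n(h_G(\cdot))$. Thus $U_n(G)$ is a Minkowski average.

3. Let $N$ be the normal cone to $\Theta$ at $\theta^*$. Its polar $C$ is the support cone. Let $K(x)$ be the subdifferential of $\phi(x,\cdot)$ at $\theta^*$, so that $h_{K(x)}$ is the directional derivative there. By [5, Appendix A], $\partial\Phi(\theta^*)=\mathbb E[K]$, and the first order conditions read
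$$0\in\mathbb E[K]+N,\qquad R_n=\{0\in U_n(K)+N\}.\tag{1}$$

4. The problem *has $p$ moments* if $\mathbb E[\|K\|^p]<\infty$. This holds if $\phi(\cdot,\theta)\in L^p$ for all $\theta$ near $\theta^*$. Indeed, for $u\in K(x)$, a basis vector $e$ and small $\varepsilon>0$, we have $\varepsilon|u^\top e|\le\max_\pm\phi(x,\theta^*\pm\varepsilon e)-\phi(x,\theta^*)$. In particular, every problem has one moment.

5. For a linear subspace $L$, write $K_L(x)=K(x)\cap L$, $N_L=N\cap L$ and $C_L=\{t\in L:t^\top v\le0\text{ for all }v\in N_L\}$. By the minimax theorem, $h_{K_L(x)}(t)=\inf_{v\perp L}h_{K(x)}(t+v)$, with value $-\infty$ if $K_L(x)$ is empty. This is measurable in $x$. For a non-empty compact convex $G\subseteq L$ and $\eta\ge0$, comparing support functions gives
$$B(0,\eta)\cap L\subseteq G+N_L\iff h_G(t)\ge\eta\|t\|\ \text{ for all }t\in C_L.\tag{2}$$

6. For $1\le p\le2$, the von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_iD_i|^p\le2\sum_i\mathbb E|D_i|^p$ for martingale differences $D_i$. Since $U_n(f)$ is an average, over permutations of the sample, of means of $\lfloor n/k\rfloor$ iid terms, it follows that
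$$\mathbb E\big|U_n(f)-\mathbb E[f]\big|^p=O(n^{1-p})\qquad\text{for }f\in L^p.\tag{3}$$

## 2 Key lemmas about random convex sets and random walks

### 2.1 On the reduction to a scalar statistic

**Definition 1.** The minimizer $\theta^*$ is *relatively sharp* if there are a linear subspace $L\subseteq\mathbb R^d$ and $\eta>0$ such that $K_L$ is almost surely non-empty and
$$B(0,\eta)\cap L\subseteq\mathbb E[K_L]+N_L.$$

By (2), the case $L=\mathbb R^d$ is sharpness. The case $L=\{0\}$ says that $\theta^*$ minimizes almost every individual loss.

**Lemma 1.** *Assume that $\theta^*$ is not relatively sharp. Then there is a symmetric measurable $f:E^k\to\mathbb R$, not almost surely zero, such that $|f|\le\|K\|$, $\mathbb E[f]=0$ and, up to a null event,*
$$R_n\subseteq\{U_n(f)\ge0\}\qquad\text{for all }n\ge k.$$

*Proof.* Call a subspace $L$ admissible if:

- (a) $K_L$ is almost surely non-empty;
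- (b) $0\in\mathbb E[K_L]+N_L$;
- (c) almost surely, for all $n$, $R_n$ implies $0\in U_n(K_L)+N_L$.

By (1), $\mathbb R^d$ is admissible. Let $L$ be an admissible subspace of smallest dimension.

Since $\theta^*$ is not relatively sharp, $0$ is a boundary point of the convex set $\mathbb E[K_L]+N_L$ within $L$. Hence some unit vector $t\in L$ satisfies $t^\top w\le0$ for all $w$ in that set. It follows that $t\in C_L$ and $h_{\mathbb E[K_L]}(t)\le0$.

By (b), we can write $0=u+v$ with $u\in\mathbb E[K_L]$ and $v\in N_L$. Both $t^\top u$ and $t^\top v$ are non-positive, so both vanish. Therefore $h_{\mathbb E[K_L]}(t)=0$.

Set $f(x)=h_{K_L(x)}(t)$, and $f(x)=0$ on the null set where $K_L(x)$ is empty. Then $|f|\le\|K\|$ and $\mathbb E[f]=0$. By (c) and (2), $R_n$ implies $U_n(f)\ge0$.

It remains to exclude that $f=0$ almost surely. Suppose this is so. We show that $L'=L\cap t^\perp$ is admissible, which contradicts the choice of $L$.

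For (a), note that $K_{L'}(x)$ is, for almost every $x$, the face of $K_L(x)$ on which $w\mapsto t^\top w$ is maximal. This face is non-empty.

For (b), recall that the support function of this face of a compact convex set $G$ is
$$s\mapsto\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(h_G(t+\varepsilon s)-h_G(t)\big)$$
[19, Theorem 1.7.2]. For $G=K_L(x)$, the quotient is bounded by $\|K(x)\|\|s\|$. By dominated convergence, $\mathbb E[K_{L'}]$ is the corresponding face of $\mathbb E[K_L]$, namely $\mathbb E[K_L]\cap t^\perp$. This face contains $u$, and $v\in N_{L'}$.

For (c), on $R_n$ write $0=\binom nk^{-1}\sum_Iu_I+v'$ with $u_I\in K_L(X_I)$ and $v'\in N_L$. Almost surely, every term has a non-positive scalar product with $t$. Hence every term lies in $t^\perp$. ∎

**Remark 1.** It is not enough to inspect the directions in which $\Phi$ has zero slope. Let $k=1$, $\Theta=\mathbb R^2$, $X_1\sim\mathcal N(0,1)$ and
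$$\phi(x,\theta)=\|\theta\|-\theta_1+x\theta_2+\|\theta\|^2.$$
Then $\theta^*=0$ and $K(x)=B((-1,x),1)$. The only direction of zero slope is $(1,0)$, and every individual loss has zero slope in that direction. Yet $R_n=\{\bar X_n=0\}$, so $q_n=0$. The obstruction appears after passing to $L=\{0\}\times\mathbb R$.

### 2.2 On the sign of a centered random walk

**Lemma 2.** *Let $1<p\le2$, and let $S_n=Y_1+\cdots+Y_n$ have iid centered steps with $0<\mathbb E|Y_1|^p<\infty$. Then there is a constant $c$ such that, for all $M\ge2$,*
$$\sum_{n=1}^M\frac{\mathbb P(S_n\ge0)}n\le\frac{\log M}p+c.$$

*Proof.* Let $\tau=\inf\{n\ge1:S_n>0\}$ and $\mu=\mathbb E[\tau\wedge M]$. The von Bahr–Esseen inequality gives $\mathbb E|S_{\tau\wedge M}|^p\le2\mu\,\mathbb E|Y_1|^p$, and Markov's inequality gives $\mathbb P(\tau>M)\le\mu/M$. Since $\mathbb E[S_{\tau\wedge M}]=0$, Hölder's inequality yields
$$\mathbb E[(Y_1)_+]\le\mathbb E[S_\tau\mathbf 1_{\tau\le M}]=-\mathbb E[S_{\tau\wedge M}\mathbf 1_{\tau>M}]\le\big(2\mu\,\mathbb E|Y_1|^p\big)^{1/p}\Big(\frac\mu M\Big)^{1-1/p}.$$
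Thus $\mu\ge c_1M^{1-1/p}$, where $c_1>0$ does not depend on $M$.

For $0<s<1$, the Sparre Andersen–Spitzer identity [12, Section XII.7] states that
$$\sum_{n\ge0}s^n\,\mathbb P(\tau>n)=\exp\Big(\sum_{n\ge1}\frac{s^n}n\,\mathbb P(S_n\le0)\Big).$$
Take $s=1-1/M$. The left side is at least $s^{M-1}\mu\ge\mu/e$, and $\sum_{n>M}s^n/n\le1$. Therefore
$$\sum_{n=1}^M\frac{\mathbb P(S_n\le0)}n\ge\Big(1-\frac1p\Big)\log M+\log c_1-2.$$
Finally, $\mathbb P(S_n\ge0)=1-\mathbb P(S_n\le0)+\mathbb P(S_n=0)$. For non-constant steps, $\mathbb P(S_n=0)=O(n^{-1/2})$ [18, Chapter 2], so $\sum_n\mathbb P(S_n=0)/n$ is finite. ∎

## 3 Almost sure exact recovery

**Theorem 1.**

*(i) If $\theta^*$ is relatively sharp, then almost surely $R_n$ holds for all large $n$. If moreover the problem has $p\in(1,2]$ moments, then $1-q_n=O(n^{1-p})$.*

*(ii) Assume either that $\theta^*$ is sharp, or that it is relatively sharp and $\mathbb P(\operatorname{Argmin}_\Theta\Phi_m=\{\theta^*\})>0$ for some $m$. Then almost surely $\operatorname{Argmin}_\Theta\Phi_n=\{\theta^*\}$ for all large $n$.*

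*(iii) If $k=1$ and $\theta^*$ is not relatively sharp, then almost surely $R_n$ fails for infinitely many $n$.*

*Proof.* (i) Take $L$ and $\eta$ as in Definition 1, and set $\Lambda=\mathbb E[\|K\|]+1$. Let $T$ be a finite $\eta/(4\Lambda)$-net of the unit vectors of $C_L$, contained in that set. By (2), $\mathbb E[h_{K_L}(t)]\ge\eta$ for $t\in T$. Consider the event
$$A_n=\{U_n(\|K\|)\le\Lambda\}\cap\bigcap_{t\in T}\{U_n(h_{K_L}(t))\ge3\eta/4\}.$$
By the strong law for $U$-statistics, almost surely $A_n$ holds for all large $n$. With $p$ moments, (3) gives $\mathbb P(A_n^c)=O(n^{1-p})$.

On $A_n$, the function $h_{U_n(K_L)}$ is $\Lambda$-Lipschitz, so it is at least $\eta/2$ on the unit vectors of $C_L$. By (2), every $w\in B(0,\eta/2)\cap L$ can be written as $u+v$ with $u\in\partial\Phi_n(\theta^*)$ and $v\in N$. For $\theta\in\Theta$, this gives
$$\Phi_n(\theta)-\Phi_n(\theta^*)\ge u^\top(\theta-\theta^*)\ge w^\top(\theta-\theta^*).\tag{4}$$
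Taking $w=0$ shows that $A_n$ implies $R_n$.

(ii) On $A_n$, let $\theta$ be any minimizer of $\Phi_n$ on $\Theta$. By (4), $\theta-\theta^*$ is orthogonal to $L$. This settles the sharp case, where $L=\mathbb R^d$.

In general, each $K(X_I)$ meets $L$, so $\phi(X_I,\theta)\ge\phi(X_I,\theta^*)$ for every $I$. Since $\Phi_n(\theta)=\Phi_n(\theta^*)$, all these inequalities are equalities.

Now cut the data into consecutive blocks of length $m$. Almost surely, the empirical risk of some block has $\theta^*$ as its only minimizer. Once the sample contains that block, $\theta$ and $\theta^*$ have the same risk on it, so $\theta=\theta^*$.

(iii) With $f$ from Lemma 1, $nU_n(f)$ is a centered random walk with non-constant steps. Its lower limit is $-\infty$ almost surely [12, Section XII.2]. ∎

## 4 Limiting probability of exact recovery

Throughout this section, $k=1$.

### 4.1 Case of more than one moment

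**Theorem 2.** *Let $1<p\le2$.*

*(i) Assume that the problem has $p$ moments and that $\theta^*$ is not relatively sharp. Then*
$$\sum_{n=1}^M\frac{q_n}n\le\frac{\log M}p+O(1),\qquad\text{and hence}\qquad\liminf_{n\to\infty}q_n\le\frac1p.$$
*Moreover, almost surely,*
$$\limsup_{M\to\infty}\frac1{\log M}\sum_{n=1}^M\frac{\mathbf 1_{R_n}}n\le\frac1p.$$
*If $p=2$, then also $\limsup q_n\le1/2$.*

*(ii) For every $\ell\in[0,1/p]$, there is a constrained mean estimation problem with $d\le2$ and $p$ moments for which $q_n\to\ell$.*

*Consequently, the possible limits of $q_n$ among problems with $p$ moments form the set $[0,1/p]\cup\{1\}$.*

**Remark 2 (on the assumptions of the theorem).** Suppose that no $t\in C\setminus\{0\}$ satisfies $h_K(t)=0$ almost surely. Then relative sharpness implies sharpness.

Indeed, take $L$ and $\eta$ as in Definition 1, and let $t\in C$ satisfy $\mathbb E[h_K(t)]\le0$. Every $w\in B(0,\eta)\cap L$ lies in $\mathbb E[K]+N$, so $w^\top t\le0$. Hence $t$ is orthogonal to $L$. As $K$ meets $L$, we get $h_K(t)\ge0$ almost surely. Thus $h_K(t)=0$ almost surely, and $t=0$.

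Under this non-degeneracy condition and with $p>1$ moments, the sharpness hypothesis of [5, Theorem 6] is therefore necessary for $q_n\to1$.

**Remark 3 (on the conclusion of the theorem).** If $\hat\theta_n$ minimizes $\Phi_n$ on $\Theta$ with probability tending to one, then $\mathbb P(\hat\theta_n=\theta^*)\le q_n+o(1)$. So the bounds on $\liminf q_n$ and $\limsup q_n$ apply to every rule for breaking ties. In all our extremal examples, the loss is strictly convex and $\mathbb P(\hat\theta_n=\theta^*)=q_n$.

*Proof of Theorem 2.*

**Bounds on $q_n$.** Let $f$ be given by Lemma 1. Then $f\in L^p$ and $q_n\le\mathbb P(\sum_{i\le n}f(X_i)\ge0)$. Lemma 2 gives the first display. For $p=2$, the central limit theorem gives $\limsup q_n\le1/2$.

**Almost sure bound.** We use a standard variance argument from almost sure limit theory. Let $m\le n$, and let $g$ be a symmetric square-integrable function of $X_1,\ldots,X_n$. Conditioning on $X_1,\ldots,X_m$ multiplies the variance of the part of order $r\geq 1$ in its Hoeffding decomposition by $\binom mr/\binom nr\le m/n$. Hence
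$$|\operatorname{cov}(\mathbf 1_{R_m},\mathbf 1_{R_n})|\le\sqrt{m/n}.$$
It follows that $H_M=\sum_{n\le M}\mathbf 1_{R_n}/n$ satisfies
$$\operatorname{var}(H_M)\le2\sum_{n\le M}n^{-3/2}\sum_{m\le n}m^{-1/2}=O(\log M).$$
By Chebyshev's inequality and the Borel–Cantelli lemma, $(H_M-\mathbb E[H_M])/\log M\to0$ almost surely along $M_j=2^{j^2}$. Since $H_M$ is non-decreasing and $\log M_{j+1}/\log M_j\to1$, the claim follows.

**Limits in $[0,1/2]$.** Let $X_1\sim\mathcal N_2(0,I_2)$, and let $\Theta$ be a closed convex cone whose polar has angle $2\pi\ell$. Then $\theta^*=0$ and $q_n=\mathbb P(\bar X_n\in N)=\ell$ for all $n$. This proves (ii) for $p=2$.

**Limits in $[1-1/p,1/p]$, for $p<2$.** Let $Y\ge e$ have tail
$$\mathbb P(Y>y)=e^py^{-p}(\log y)^{-2},\qquad y\ge e,\tag{5}$$
so that $\mathbb E[Y^p]<\infty$. Let $\sigma$ be an independent random sign with mean $b\in[-1,1]$. Take $X_1=\sigma Y-b\,\mathbb E[Y]$ and $\Theta=[0,\infty)$. Then $\theta^*=0$ and $q_n=\mathbb P(\bar X_n\le0)$.

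After scaling, the sums of the $X_i$ converge in distribution to a centered $p$-stable law with skewness $b$ [12, Section XVII.5]. This law has no atom, and Zolotarev's formula for its mass on a half-line [24] gives
$$q_n\longrightarrow\frac12-\frac1{\pi p}\arctan\Big(b\tan\frac{\pi p}2\Big).$$
As $b$ runs from $-1$ to $1$, this limit runs continuously from $1-1/p$ to $1/p$. Since $1-1/p\le1/2$, (ii) follows.

**Conclusion.** Any sharp problem gives the limit $1$. Part (i) and Theorem 1 exclude limits in $(1/p,1)$. ∎

### 4.2 Borderline cases

The next result shows that the condition $p>1$ cannot be removed from Theorem 2. It also shows that $\liminf$ cannot be replaced with $\limsup$ when $p<2$.

**Theorem 3.** *Consider mean estimation on $\Theta=[0,\infty)$, with $X_1$ centered and non-constant. Then $\theta^*=0$ is not relatively sharp. Nevertheless:*

*(i) for some integrable $X_1$, $1-q_n=O(1/\log n)$;*

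*(ii) for some $X_1$ with moments of all orders $p<2$, $\limsup q_n=1$.*

*Proof.* Here $K(x)=\{-x\}$ and $N=(-\infty,0]$, so neither $L=\{0\}$ nor $L=\mathbb R$ satisfies Definition 1.

We take $X_1=Y-\mathbb E[Y]$ with $Y\ge0$. For any bounded truncation $Y'\le Y$ with $\mathbb E[Y']<\mathbb E[Y]$, Chebyshev's inequality gives
$$1-q_n=\mathbb P(\bar X_n>0)\le n\,\mathbb P(Y'\ne Y)+\frac{\mathbb E[Y'^2]}{n\,(\mathbb E[Y]-\mathbb E[Y'])^2}.\tag{6}$$

(i) Let $Y$ satisfy (5) with $p=1$, and let $Y'=Y\wedge a$ with $a=n/\log n$. Integrating the tail gives $\mathbb E[Y]-\mathbb E[Y']=e/\log a$ and $\mathbb E[Y'^2]=O(a/\log^2a)$. Both terms of (6) are $O(1/\log n)$.

(ii) Let $Y$ equal $y_j=j!\,2^{j^2}$ with probability $4^{-j^2}$ for each $j\ge1$, and $0$ otherwise. For $p<2$,
$$\mathbb E[Y^p]=\sum_j(j!)^p\,2^{-(2-p)j^2}<\infty.$$
Take $n=\lceil4^{j^2}/j\rceil$ and $Y'=Y\mathbf 1_{Y<y_j}$. Then
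$$\mathbb P(Y'\ne Y)\le2\cdot4^{-j^2},\qquad\mathbb E[Y'^2]\le2((j-1)!)^2,\qquad\mathbb E[Y]-\mathbb E[Y']\ge j!\,2^{-j^2}.$$
Both terms of (6) are $O(1/j)$. ∎

Together with Theorem 2(ii), this shows that with one moment, every $\ell\in[0,1]$ is the limit of $q_n$ for some problem that is not relatively sharp.

## 5 Extension: Convex $U$-estimation

We return to an arbitrary fixed order $k$. Lemma 1 and Theorem 1(i)–(ii) were proved in this generality, so it remains to control the sign of $U_n(f)$.

### 5.1 Case of more than one moment

The following lemma is proved in Appendix A. It requires no limit theorem for $U_n(f)$.

**Lemma 3.** *Let $1<p\le2$, and let $f\in L^p(P^{\otimes k})$ be symmetric, centered and not almost surely zero. Then*
$$\limsup_{n\to\infty}\mathbb P(U_n(f)<0)\ge c_{k,p}:=\frac{(1-1/p)^2}{34\cdot27^k}.$$

**Theorem 4.** *For a problem of order $k$ with $p\in(1,2]$ moments, the following are equivalent:*

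- *(a) $\theta^*$ is relatively sharp;*
- *(b) almost surely, $R_n$ holds for all large $n$;*
- *(c) $q_n\to1$;*
- *(d) $\liminf q_n>1-c_{k,p}$.*

*Proof.* Theorem 1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. If (a) fails, Lemmas 1 and 3 give $\liminf q_n\le1-c_{k,p}$. ∎

### 5.2 Square-integrable case

With two moments, which the assumptions of [5, Theorem 6] guarantee, we can identify the best constant. Let $\beta_k$ be the supremum of $\mathbb P(F\ge0)$ over all non-zero $F$ that belong to a single Wiener chaos of order $r\in\{1,\ldots,k\}$. Clearly $\beta_1=1/2$. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $\xi_1,\xi_2,\ldots$ be iid standard Gaussian, and let $\lambda_1,\lambda_2,\ldots$ be real numbers of arbitrary signs with $0<\sum_i\lambda_i^2<\infty$. Then*
$$\mathbb P\Big(\sum_i\lambda_i(\xi_i^2-1)\le0\Big)\le\beta:=\mathbb P(\xi_1^2\le1).$$

Every non-zero element of the second chaos is distributed as such a sum [16, Section 2.7.4], and the class is closed under a change of sign. Hence $\beta_2=\beta$.

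**Theorem 5.** *Consider problems of order $k$ with two moments.*

*(i) If $\theta^*$ is not relatively sharp, then $\limsup q_n\le\beta_k\le1-9^{-k}/4$. The constant $\beta_k$ cannot be lowered.*

*(ii) For $k=2$, the possible limits of $q_n$ form the set $[0,\beta]\cup\{1\}$.*

**Example 1 (squared mean).** Let $X_1$ be real, centered and of unit variance. Estimate $(\mathbb E[X_1])^2$ on $\Theta=[0,\infty)$ with the loss $\theta^2/2-x_1x_2\theta$. The estimator equals $\theta^*=0$ exactly when $(\sum_iX_i)^2\le\sum_iX_i^2$, so $q_n\to\beta$. This elementary problem is therefore extremal in Theorem 5(ii).

*Proof of Theorem 5.* We use the limit theorem for square-integrable $U$-statistics [10]. Let $f$ be centered, and let $f_r$ be its first non-zero Hoeffding component. Then $n^{r/2}U_n(f)$ converges in distribution to $\binom krI_r(f_r)$. Here $I_r$ is the multiple Wiener–Itô integral over the space $L_0^2(P)$ of centered square-integrable functions. The limit is a non-zero element of the $r$-th chaos, so it has a density [16, Theorem 2.10.1].

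(i) Applying this to the function of Lemma 1 gives $\limsup q_n\le\beta_k$.

Let $F$ be as in the definition of $\beta_k$. Hypercontractivity gives $\mathbb E[F^4]\le9^k\,\mathbb E[F^2]^2$ [16, Section 2.8]. By Hölder's inequality, $\mathbb E[F^2]\le9^k(\mathbb E|F|)^2$. Since $F$ is centered,
$$\mathbb E|F|=2\,\mathbb E[F_-]\le2\,\mathbb E[F^2]^{1/2}\,\mathbb P(F<0)^{1/2}.$$
Hence $\mathbb P(F<0)\ge9^{-k}/4$.

For optimality, let $P$ be uniform on $[0,1]$. As $L^2_0(P)$ is infinite-dimensional, $F$ has the law of $I_r(f_r)$ for some symmetric, completely degenerate kernel $f_r$. Let $f$ be the average of $f_r$ over the $r$-subsets of $k$ arguments, and take
$$\phi(x,\theta)=\theta^2/2+\theta f(x),\qquad\Theta=[0,\infty).\tag{7}$$
Then $\theta^*=0$ and $q_n=\mathbb P(U_n(f)\ge0)\to\mathbb P(F\ge0)$. This limit is less than $1$, so $\theta^*$ is not relatively sharp.

(ii) Part (i) and Theorem 1 exclude limits in $(\beta,1)$. An $M$-estimator is also a $U$-estimator of order two, with loss $(\phi(x,\theta)+\phi(y,\theta))/2$. So Theorem 2 provides the limits in $[0,1/2]\cup\{1\}$.

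For the remaining values, let $P=\mathcal N_2(0,I_2)$ and $b\in[0,1]$. Use (7) with $f(x,y)=-x^{(1)}y^{(1)}+b\,x^{(2)}y^{(2)}$. Then
$$q_n\to\mathbb P\big(\xi_1^2-1\le b(\xi_2^2-1)\big).$$
This limit is continuous in $b$. It equals $\beta$ at $b=0$ and $1/2$ at $b=1$. ∎

## 6 Conclusion and future directions

With more than one moment, the sharpness hypothesis in [5, Theorem 6] can be weakened to relative sharpness and no further, apart from the question of ties settled in Theorem 1(ii). Without relative sharpness, the probability of exact recovery has a lower limit bounded away from one by a constant that depends only on $k$ and $p$.

We found the best constant for $k=1$, and for $k=p=2$. For $k\ge3$ and $p=2$, we reduced it to the Gaussian quantity $\beta_k$ without computing that quantity. For $k\ge2$ and $p<2$, we make no claim that $c_{k,p}$ is optimal.

**Open question.** Does $\beta_k$ tend to $1$ as $k\to\infty$, or is some interval of limits forbidden for square-integrable $U$-estimators of all orders?

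## References

[1] Z. Artstein and R. A. Vitale. A strong law of large numbers for random compact sets. *Ann. Probab.* 3, 1975.

[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[3] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15, 1987.

[4] J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A* 30, 1981.

[5] V.-E. Brunel. Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612, 2025.

[6] D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124, 1970.

[7] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 1954.

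[8] C. M. Crainiceanu and D. Ruppert. Likelihood ratio tests in linear mixed models with one variance component. *J. R. Stat. Soc. Ser. B* 66, 2004.

[9] J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49, 2021.

[10] E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11, 1983.

[11] W. Feller. Note on the law of large numbers and "fair" games. *Ann. Math. Statist.* 16, 1945.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[13] S. He, Z.-Q. Luo, J. Nie and S. Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.* 19, 2008.

[14] H. Kesten and R. A. Maller. Infinite limits and infinite limit points of random walks and trimmed sums. *Ann. Probab.* 22, 1994.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

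[16] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[20] A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.* 11, 2000.

[21] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.

[22] L. Tian and J. O. Royset. Lipschitzian SLLNs for random functions. arXiv:2607.20411, 2026.

[23] M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. *Ann. Probab.* 6, 1978.

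[24] V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

## Appendix A. On the sign of centered $U$-statistics

We discard half of the sample repeatedly. By (3), the typical size of the statistic must grow geometrically along the way. The next lemma shows that it can only grow by taking negative values.

**Lemma 5.** *Let $(a_I)$ be real numbers indexed by the $k$-subsets of a finite set $\mathcal I$. Form $\mathcal I'$ by keeping each element of $\mathcal I$ independently with probability $1/2$, and form $\mathcal I''$ from $\mathcal I'$ in the same way. Set*
$$Q'=2^k\sum_{I\subseteq\mathcal I'}a_I,\qquad Q''=4^k\sum_{I\subseteq\mathcal I''}a_I,\qquad A=27^{k/2}.$$
*Then*
$$\mathbb E|Q''|\le\Big(1+2A\sqrt{\mathbb P(Q''<0)}\Big)\,\mathbb E|Q'|.$$

*Proof.* Let $\delta_i$ be independent Bernoulli variables with mean $\rho$. Expanding in the centered variables $\delta_i/\rho-1$ gives
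$$\mathbb E\Big[\Big(\sum_Ia_I\prod_{i\in I}\frac{\delta_i}\rho\Big)^2\Big]=\sum_{|J|\le k}\Big(\frac{1-\rho}\rho\Big)^{|J|}\Big(\sum_{I\supseteq J}a_I\Big)^2.$$
Comparing $\rho=1/4$ with $\rho=1/2$ shows that $\mathbb E[Q''^2]\le3^k\,\mathbb E[Q'^2]$.

The variable $Q'$ is a polynomial of degree at most $k$ in independent uniform signs. Bonami's lemma [17, Section 9.1] gives $\mathbb E[Q'^4]\le9^k\,\mathbb E[Q'^2]^2$, so $\mathbb E[Q'^2]\le9^k(\mathbb E|Q'|)^2$ by Hölder's inequality. Hence $\mathbb E[Q''^2]^{1/2}\le A\,\mathbb E|Q'|$.

Since $\mathbb E[Q'']=\mathbb E[Q']$, the Cauchy–Schwarz inequality yields
$$\mathbb E|Q''|=\mathbb E[Q']+2\,\mathbb E[Q''_-]\le\mathbb E|Q'|+2A\sqrt{\mathbb P(Q''<0)}\;\mathbb E|Q'|.\qquad∎$$

*Proof of Lemma 3.* Fix $\varepsilon>\limsup_n\mathbb P(U_n(f)<0)$.

**Step 1: thinning.** Let $m,J\ge1$ be integers and set $t_j=m2^{J-j}$. Let $\mathcal I_0=\{1,\ldots,\nu\}$, where $\nu$ is Poisson with mean $t_0$ and independent of the data. Form $\mathcal I_{j+1}$ by keeping each element of $\mathcal I_j$ independently with probability $1/2$. Then $(X_i)_{i\in\mathcal I_j}$ is an iid sample whose size is Poisson with mean $t_j$.

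Let $\mathcal F_j$ be generated by the data and $\mathcal I_0,\ldots,\mathcal I_j$. Define
$$V_j=t_j^{-k}\sum_{I\subseteq\mathcal I_j,\ |I|=k}f(X_I),\qquad W_j=\mathbb E\big[|V_{j+1}|\,\big|\,\mathcal F_j\big],\qquad r_j=\mathbb P(V_{j+2}<0\mid\mathcal F_j).$$
Lemma 5, applied conditionally on $\mathcal F_j$, gives
$$\mathbb E[W_{j+1}\mid\mathcal F_j]=\mathbb E\big[|V_{j+2}|\,\big|\,\mathcal F_j\big]\le W_j\,e^{2A\sqrt{r_j}}.$$
So $W_j\exp(-2A\sum_{i<j}\sqrt{r_i})$ is a supermartingale. With $D=\sum_{j<J}\sqrt{r_j}$, we obtain
$$\mathbb E\big[W_Je^{-2AD}\big]\le\mathbb E|V_1|\le c\,t_1^{-k}\,\mathbb E\big[|\mathcal I_1|^{k-1+1/p}\big]\le c'\,2^{-J(1-1/p)}.\tag{8}$$
The second inequality uses (3), and $c,c'$ do not depend on $J$.

**Step 2: choice of $m$.** For $j\le J+1$ we have $t_j\ge m/2$. Hence, if $m$ is large enough, $\mathbb P(V_j<0)\le\varepsilon$ for all $J$ and all $j\le J+1$. By Jensen's inequality, $\mathbb E[D]\le J\sqrt\varepsilon$. Thus $D\le2J\sqrt\varepsilon$ with probability at least $1/2$.

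The law of $W_J$ depends on $m$ but not on $J$. Moreover, $W_J>0$ as soon as $f(X_I)\ne0$ for some $I\subseteq\mathcal I_J$, because $\mathcal I_{J+1}=I$ has positive conditional probability. Since $f$ is not almost surely zero, such an $I$ exists with probability tending to one as $m\to\infty$. So we can fix a large $m$ and some $w>0$ such that $\mathbb P(W_J\ge w)\ge3/4$ for all $J$.

**Step 3: conclusion.** The two events of Step 2 occur together with probability at least $1/4$. By (8),
$$\frac w4\,e^{-4AJ\sqrt\varepsilon}\le c'\,2^{-J(1-1/p)}\qquad\text{for all }J.$$
Letting $J\to\infty$ gives $4A\sqrt\varepsilon\ge(1-1/p)\log2$. Since $16/(\log2)^2<34$, we get $\varepsilon\ge c_{k,p}$. ∎

## Appendix B. On indefinite Gaussian quadratic forms

*Proof of Lemma 4.* Write $F_\lambda=\sum_i\lambda_i(\xi_i^2-1)$ and $\Psi(\lambda)=\mathbb P(F_\lambda\le0)$. Since $F_\lambda$ has no atom, $\Psi$ is continuous on $\ell^2\setminus\{0\}$. It is therefore enough to treat sequences of a fixed finite length.

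By scale invariance and compactness, $\Psi$ has a maximizer among such sequences. After discarding its zero coordinates, we obtain a maximizer $\lambda$ of $\Psi$ on the open set $(\mathbb R\setminus\{0\})^m$, for some $m\ge1$. We must show that $\Psi(\lambda)\le\beta$. If $m=1$, then $\Psi(\lambda)$ is $\beta$ or $1-\beta$, and we are done.

**Two coefficients of opposite signs.** Up to a positive factor and the order of the coordinates, $F_\lambda=\pm\big(\xi_1^2-1-b(\xi_2^2-1)\big)$ with $0<b\le1$. Let $G$ be the distribution function of $\chi_1^2$, which is concave on $[0,\infty)$. Set
$$\gamma(b)=\mathbb E[G(1-b+b\xi_2^2)].$$
Then $\Psi(\lambda)$ is $\gamma(b)$ or $1-\gamma(b)$. Jensen's inequality gives $\gamma(b)\le G(1)=\beta$. Also $\gamma$ is concave on $[0,1]$, with $\gamma(0)=\beta$ and $\gamma(1)=1/2$. So $1-\gamma(b)\le1/2$.

**First order condition in the other cases.** Now either $m\ge3$, or $m=2$ and the signs agree. Then $F_\lambda$ has a bounded density $g_\lambda(x)$, which is jointly continuous in $(\lambda,x)$ near the maximizer and $x=0$. For $m\ge3$, this follows by Fourier inversion, since the characteristic function has modulus $\prod_i(1+4\lambda_i^2s^2)^{-1/4}$. For $m=2$, polar coordinates show that $|\lambda_1\xi_1^2+\lambda_2\xi_2^2|$ is a mixture of exponential laws with means $2|\lambda_1\cos^2\omega+\lambda_2\sin^2\omega|$, where $\omega$ is uniform. The claim follows in that case too.

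Let $T$ be an independent standard exponential variable. Weighting the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density, which is that of $\chi_1^2+2T$. Hence, for smooth $\psi$ with compactly supported derivative,
$$\partial_{\lambda_i}\mathbb E[\psi(F_\lambda)]=\mathbb E[(\xi_i^2-1)\psi'(F_\lambda)]=\mathbb E[\psi'(F_\lambda+2\lambda_iT)]-\mathbb E[\psi'(F_\lambda)].$$
The density $x\mapsto\mathbb E[g_\lambda(x-2\lambda_iT)]$ of $F_\lambda+2\lambda_iT$ is also jointly continuous, by Fourier inversion.

Let $\psi$ tend to $\mathbf 1_{(-\infty,0]}$ by mollification. The derivatives above converge locally uniformly in $\lambda$, so
$$\partial_{\lambda_i}\Psi(\lambda)=g_\lambda(0)-\mathbb E[g_\lambda(-2\lambda_iT)].$$
These derivatives vanish at the maximizer. For $\sigma=\pm1$ and $x>0$, set $u_\sigma(x)=g_\lambda(-\sigma x)-g_\lambda(0)$. We obtain
$$\int_0^\infty u_{\operatorname{sign}(\lambda_i)}(x)\,e^{-x/(2|\lambda_i|)}\,dx=0,\qquad i=1,\ldots,m.\tag{9}$$

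**All coefficients are equal.** Gamma laws are self-decomposable, and this property is preserved by affine maps and by convolution. Self-decomposable laws are unimodal by Yamazato's theorem [23], so $g_\lambda$ is unimodal. Since $F_\lambda$ is centered, it has mass on both sides of $0$, and hence $g_\lambda(0)>0$.

Each $u_\sigma$ therefore tends to $-g_\lambda(0)<0$ at infinity. By unimodality, there is $x_\sigma\in[0,\infty)$ such that $u_\sigma\ge0$ on $(0,x_\sigma)$ and $u_\sigma\le0$ on $(x_\sigma,\infty)$.

The density is monotone on at least one of the two half-lines, so we can take $x_\sigma=0$ for at least one sign. For that sign, the integral in (9) would be negative. Thus all the $\lambda_i$ have the same sign $\sigma$.

The function
$$s\mapsto\int_0^\infty u_\sigma(x)\,e^{-s(x-x_\sigma)}\,dx$$
is strictly increasing on $(0,\infty)$, because $(x-x_\sigma)u_\sigma(x)\le0$, with strict inequality for large $x$. It has at most one zero, so (9) forces $\lambda_1=\cdots=\lambda_m$.

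**Conclusion.** We have $F_\lambda=\lambda_1(\chi_m^2-m)$ with $m\ge2$, and this variable has a log-concave density. By Grünbaum's inequality [15, Lemma 5.4], a log-concave law on $\mathbb R$ puts mass at least $1/e$ on each side of its mean. Hence $\Psi(\lambda)\le1-1/e<\beta$. ∎
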